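\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
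\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\var}{\mathsf{Var}}

\title{Quenched State Evolution for Generalized First-Order Methods:\\ Dimension-Free TAP Formulas for All Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State evolution describes a first-order method after its Gaussian matrix has been averaged out. We describe the method when the matrix is drawn once and only the input is random. For any fixed number of steps and arbitrary Lipschitz, non-separable updates, we prove that every cumulant tensor of the trajectory, conditional on the matrix, is given by an explicit dynamical Thouless--Anderson--Palmer (TAP) functional. The squared error, summed over all entries of the tensor, is bounded in expectation independently of the dimension, and this order is optimal. The only further hypothesis is that the state evolution covariance is nondegenerate. The first order gives TAP equations for the conditional mean. The second gives an equivalent linear system. The higher orders give the non-Gaussian dependence that this linear system misses. The proof combines a Hamilton--Jacobi equation in the matrix, a Lipschitz form of Reeves's Gaussian coupling, and a reverse Poincar\'e inequality.
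\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gradient descent, Langevin dynamics, approximate message passing (AMP) and recurrent networks all apply one large matrix repeatedly to nonlinear functions of their own past. When such a generalized first-order method is run on a random input, it can be written as
\begin{align}
x_t=Af_t(x_{<t},\xi)+g_t(x_{<t},\xi),\qquad t=1,\dots,T. \label{eq:x}
\end{align}
The iterates lie in $\bbR^n$. The matrix $A\sim\GOE(n)$ has the law of $(Y+Y^\top)/\sqrt{2n}$, where $Y$ has independent standard Gaussian entries. The input $\xi$ is an independent standard Gaussian vector of any dimension. It may encode a signal, an initial condition, or noise.

State evolution compares \eqref{eq:x} with a process driven by Gaussian vectors with independent coordinates. Reeves~\cite{reeves} showed that for Lipschitz updates the two processes can be coupled at Euclidean distance $O(1)$, although each has norm of order $\sqrt n$. This describes the law of the iterates when $A$ is redrawn for every run.

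In most applications the matrix is drawn once. A sensing matrix or a codebook serves many signals, a network processes many inputs, and a spin glass keeps its couplings. The relevant object is then the \emph{quenched} law, that is, the law of the iterates given $A$. State evolution does not describe it. Already $x_1=A\xi$ has conditional covariance $A^2$, while state evolution gives $\Id_n$, and the difference is of the same order as either matrix. Statistical physics proposes that the quenched law is governed by dynamical TAP equations \cite{biroli,roudi,bravi}. We prove this for cumulants of every order, at the precision of \cite{reeves} and under hypotheses of the same kind.

\begin{theorem}[Quenched State Evolution]\label{thm:intro}
Let $f_t$ and $g_t$ be $L$-Lipschitz, and let $\kappa_k(A)$ be the $k$-th cumulant tensor of $(x_1,\dots,x_T)$ given $A$. Let $\Sigma$ be the $T\times T$ covariance in Definition~\ref{def:SE}, and let $\tau_k(A)$ be the $k$-th derivative of the TAP functional in Definition~\ref{def:TAP}. For every $k\ge1$ and $\delta>0$,
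\begin{align*}
\E\Big[\|\kappa_k(A)-\tau_k(A)\|^2\,\mathbf 1\{\Sigma\succeq\delta\Id\}\Big]\le C,
\end{align*}
where $C$ depends only on $(k,T,L,\delta)$.
\end{theorem}

The squared norm is the sum over all $(nT)^k$ entries. For $k\ge2$, any approximation that ignores $A$ can have squared error of order $n$. The tensor $\tau_k(A)$ is a finite sum over trees, whose vertices come from a state evolution process and whose edges carry the matrix $A$.

\paragraph{Outline of contributions:}
\begin{enumerate}
\item \textbf{TAP Formulas at All Orders:} Theorem~\ref{thm:main} identifies the conditional cumulants of any Lipschitz function of the trajectory. It needs no separability, smoothness, added noise, sign symmetry or contraction.
\item \textbf{Means, Covariances and Projections:} The conditional mean is obtained from $T$ products with $A$, and the conditional covariance is that of a linear system (Corollary~\ref{cor:low}). On a subspace of bounded codimension, the TAP functional gives the Laplace transform of every projection near the origin, including projections chosen after seeing $A$ (Corollary~\ref{cor:laws}).
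\item \textbf{Sharpness:} For every $k$ the error can stay bounded away from zero. For $k\ge3$ the equivalent linear system can have squared error of order $n$ (Theorem~\ref{thm:LB}).
\end{enumerate}

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. Expectation over all randomness is $\E$, and $\|X\|_2=(\E\|X\|^2)^{1/2}$. Expectation with the matrix held fixed is $\sE$. The $k$-th cumulant tensor of a random vector is the $k$-th derivative at zero of its log-Laplace transform. A symbol without a time index denotes the stacked vector, as in $x=(x_1,\dots,x_T)$.

\section{Background}

\subsection{State Evolution}

State evolution was proved by Bolthausen~\cite{bolthausen} and Bayati and Montanari~\cite{bayati}. It was extended to non-separable functions in \cite{berthier} and to generalized first-order methods in \cite{celentano}. It replaces the product $Af_t$ by $w_t+\sum_{s<t}b_{st}f_s$. Here $w$ is Gaussian with covariance determined by the inner products of the $f_t$, and the sum is the Onsager term.

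These results rest on Gaussian conditioning, which we use in the following form; see \cite[Section~4.1]{reeves}. Suppose that products $Aq_1,\dots,Aq_t$ are observed, where each $q_s$ is determined by earlier observations and independent randomness. Let $P$ be the orthogonal projection onto $\{q_1,\dots,q_t\}^\perp$. Given the observations, $PAP$ has the law of $PGP$ for an independent $G\sim\GOE(n)$.

\subsection{The Dynamical TAP Approach}

The TAP approach \cite{tap} keeps the given matrix in the equations for the means and applies the mean-field replacement only to the fluctuations. For \eqref{eq:x} this leads to the following process.

\begin{definition}[Quenched State Evolution]\label{def:SE}
Fix $A$. Let $w\sim\normal(0,\Sigma\otimes\Id_n)$ be independent of $\xi$, and set
\begin{align}
y_t=A\bar f_t+g_t(y_{<t},\xi)+\sum_{s<t}b_{st}h_s+w_t,\qquad h_t=f_t(y_{<t},\xi)-\bar f_t. \label{eq:y}
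\end{align}
The parameters are determined in order of increasing $t$ by
\begin{align*}
\bar f_t=\sE f_t(y_{<t},\xi),\qquad \Sigma_{st}=\frac1n\sE\ip{h_s,h_t},\qquad b_{st}=\frac1n\sum_{r<t}[\Sigma_{<t}^+]_{sr}\,\sE\ip{w_r,h_t}\quad(s<t),
\end{align*}
where $\Sigma_{<t}^+$ is the pseudoinverse of the leading $(t-1)\times(t-1)$ block. We set $b_{st}=0$ for $s\ge t$ and $B=(b_{st})$.
\end{definition}

Once the parameters are fixed, we regard $y$ and $h$ as functions of $(w,\xi)$. These functions depend on $A$ only through the vectors $A\bar f_1,\dots,A\bar f_T$. If all $f_t$ and $g_t$ are odd, then $\bar f_t=0$ and \eqref{eq:y} is ordinary state evolution. In that case $\Sigma$ is deterministic, and its nondegeneracy is the condition assumed in \cite{reeves}.

\subsection{Connection with Related Work}

To our knowledge, a TAP description of the conditional cumulants of \eqref{eq:x} has not been proved before. The closest results are the following.

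\begin{itemize}
\item Reeves~\cite{reeves} obtains the dimension-free coupling for the law averaged over $A$. We use his construction in Section~\ref{sec:coupling}. Quenched propagation of chaos \cite{guionnet} concerns a bounded number of coordinates. It does not resolve the correlations of size $n^{-1/2}$ and smaller that carry a constant fraction of $\|\kappa_k\|$.

\item Biroli~\cite{biroli}, Roudi and Hertz~\cite{roudi}, and Bravi, Sollich and Opper~\cite{bravi} derive dynamical TAP equations for separable models by formal expansion in the couplings. The idea of the functional in Definition~\ref{def:TAP} comes from this literature.

\item Shen and Hu~\cite{shen} proposed that the stationary covariance of a random recurrent network equals that of a noisy linear network with the same couplings. Clark~\cite{clark} and Wakhloo~\cite{wakhloo} derived this by cavity and diagrammatic methods, for coordinatewise nonlinearities and i.i.d.\ couplings. They also reduce even moments, at leading order, to products of one-site and two-site moments. Clark treats nonzero means and predicts the $O(1)$ Frobenius error. Our case $k=2$ is a finite-time form of this linear equivalence.

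\item Schr\"oder, Dmitriev, Cui and Loureiro~\cite{schroder} conjecture an $O(1)$ Frobenius linearization of the feature covariance of deep random networks with coordinatewise activations. They prove a two-layer case.

\item For the equilibrium Sherrington--Kirkpatrick model at high temperature and zero field, El Alaoui and Gaitonde~\cite{elalaoui} prove the TAP formula for the covariance with $O(1)$ Frobenius error. Adhikari, Brennecke, von Soosten and Yau~\cite{adhikari} prove equilibrium TAP equations by treating the couplings as Brownian motions. We borrow that device.
\end{itemize}

\section{Main Results}

Throughout, $\varphi(x,\xi)$ is an $L$-Lipschitz observable with at most $Ln$ coordinates, and $\kappa_k(A)$ is its $k$-th cumulant tensor given $A$. Theorem~\ref{thm:intro} is the case $\varphi=x$, after increasing $L$ if necessary.

\subsection{Construction of the TAP Functional}

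Assume $\Sigma\succ0$, and set $\bA=\Id_T\otimes A-B^\top\otimes\Id_n$ and $\bS=\Sigma\otimes\Id_n$. The correlations and responses of the process \eqref{eq:y} are generated by
\begin{align}
\Lambda_0(\theta)=\log\sE\exp\Big(\ip{\lambda,\varphi(y(w+u,\xi),\xi)}+\ip{\mu,h(w+u,\xi)}\Big),\qquad\theta=(\lambda,\mu,u). \label{eq:L0}
\end{align}

\begin{definition}[TAP Functional]\label{def:TAP}
Let $Q$ be the symmetric matrix acting on $p=(p_\lambda,p_\mu,p_u)$ with
\begin{align}
\tfrac12\ip{p,Qp}=\ip{p_u,\bA p_\mu}-\tfrac12\ip{p_u,\bS p_u}. \label{eq:Q}
\end{align}
The dynamical TAP equations and the TAP functional are
\begin{align}
p=\nabla\Lambda_0(\theta+Qp),\qquad \Psi(\theta)=\Lambda_0(\theta+Qp)-\tfrac12\ip{p,Qp}, \label{eq:TAP}
\end{align}
where $p=p(\theta)$ is the smooth solution near $\theta=0$ with $p(0)=\nabla\Lambda_0(0)$. We set $\tau_k(A)=\nabla_\lambda^k\Psi(0)$.
\end{definition}

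Tilting the law by $\lambda$ changes the mean of $h$ by $p_\mu$, and this change is fed back through $\bA$. The term $-\bS$ removes the variance that $w$ has already supplied.

Let $H=\nabla^2\Lambda_0(0)$. Lemma~\ref{lem:apriori} shows that $HQ$ is nilpotent, so the solution exists and is locally unique. For $k\ge2$, differentiating \eqref{eq:TAP} expresses $\tau_k$ as a finite sum over trees with $k$ leaves, with a derivative of $\Lambda_0$ at each internal vertex and $Q$ on each internal edge. For example,
\begin{align*}
\tau_3[\lambda,\lambda,\lambda]=\nabla^3\Lambda_0(0)[\vartheta,\vartheta,\vartheta],\qquad \vartheta=(\Id-QH)^{-1}(\lambda,0,0).
\end{align*}

\subsection{Non-Asymptotic Upper Bounds}

\begin{theorem}\label{thm:main}
Let $A\sim\GOE(n)$ and let $f_t$, $g_t$ and $\varphi$ be $L$-Lipschitz. For every $k\ge1$ and $\delta>0$ there is $C=C(k,T,L,\delta)$ such that, for all $n$,
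\begin{align*}
\E\Big[\|\kappa_k(A)-\tau_k(A)\|^2\,\mathbf 1\{\Sigma\succeq\delta\Id\}\Big]\le C.
\end{align*}
\end{theorem}

To write out the first two orders, regress $h$ and $\varphi$ on $w$ in the process \eqref{eq:y}:
\begin{align*}
h=Jw+\eta,\qquad \varphi(y,\xi)-\sE\varphi(y,\xi)=J'w+\eta',
\end{align*}
where $\eta$ and $\eta'$ are uncorrelated with $w$.

\begin{cor}[Mean and Covariance]\label{cor:low}
The bound in Theorem~\ref{thm:main} holds for the conditional mean and covariance with
\begin{align*}
\tau_1=\sE\varphi(y,\xi),\qquad \tau_2=\cov\big(\eta'+J'(\Id-\bA J)^{-1}\bA\eta\ \big|\ A\big).
\end{align*}
\end{cor}

Thus $T$ products with $A$, together with Gaussian integrals that need no further access to $A$, give $\E[x\mid A]$ to total squared error $O(1)$. Averaging independent runs of \eqref{eq:x} typically takes order $n$ runs to reach that accuracy.

\begin{example}[AMP with a Fixed Matrix]
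Let $f$ be an odd Lipschitz scalar function with $\E f(Z)^2=1$ and $b=\E f'(Z)$ for $Z\sim\normal(0,1)$. Consider $x_t=Af(x_{t-1})-bf(x_{t-2})$ with $x_0=\xi$ and $x_{-1}=0$. State evolution gives $\Sigma=\Id$, so it describes each $x_t$ as white noise. Corollary~\ref{cor:low} gives, up to Frobenius error $O(1)$,
\begin{align*}
\cov(x_t\mid A)\approx b^{2(t-1)}U_t(A)^2+(1-b^2)\sum_{j=1}^{t-1}b^{2(j-1)}U_j(A)^2,
\end{align*}
where $U_0=1$, $U_1(z)=z$ and $U_{j+1}(z)=zU_j(z)-U_{j-1}(z)$.
\end{example}

Since every order is controlled, we can pass from cumulants to Laplace transforms.

\begin{cor}[Projections]\label{cor:laws}
There is $r_0=r_0(T,L,\delta)>0$ with the following property. For each $\varepsilon>0$, on the event $\mathcal G=\{\Sigma\succeq\delta\Id,\ \|A\|_\op\le3\}$, there is a subspace $V(A)$ such that
\begin{align*}
\big|\log\sE e^{\ip{\lambda,\varphi(x,\xi)}}-\Psi(\lambda,0,0)\big|\le\varepsilon\qquad\text{for all $\lambda\in V(A)$ with $\|\lambda\|\le r_0$},
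\end{align*}
and $\E[\operatorname{codim}V(A)\,\mathbf 1_{\mathcal G}]\le C(\varepsilon,T,L,\delta)$.
\end{cor}

\subsubsection{The Nondegeneracy Condition}

Whether $\Sigma\succeq\delta\Id$ can be read off from the recursion for the given matrix. The condition holds for every $A$ if each step has fresh noise, as in discretized Langevin dynamics with a Gaussian initial condition. Indeed, suppose that $\xi$ has blocks $\zeta_s\in\bbR^n$ with $\partial h_s/\partial\zeta_s=\sigma_s\Id_n$, $\sigma_s\ge\sigma>0$, and $\partial h_t/\partial\zeta_s=0$ for $t<s$. Projecting onto these blocks gives $\Sigma\succeq N^\top N$, where $N_{st}=\frac1n\sE\tr(\partial h_t/\partial\zeta_s)$. The matrix $N$ is triangular, with bounded entries and diagonal at least $\sigma$.

\subsubsection{Scope}

Independent rectangular Gaussian matrices are disjoint off-diagonal blocks of one GOE matrix, and padding or discarding coordinates is Lipschitz. Hence \eqref{eq:x} also represents recursions that use several such matrices and their transposes.

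The theorem concerns fixed $T$ and $k$, and it bounds a second moment. We make no claim about stationary states, or about tilts $\lambda$ of norm comparable to $\sqrt n$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:LB}
Let $T=1$, $x_1=A\xi$ and $\varphi=(\phi(x_1),\xi)$, where $\phi=\sin+\cos$ acts on each coordinate. Then $\Sigma=1$ and, for every $k\ge1$,
\begin{align*}
\liminf_{n\to\infty}\E\|\kappa_k(A)-\tau_k(A)\|^2\ge\frac1{2e}.
\end{align*}
For $k\ge2$, the block $K$ of $\kappa_k(A)$ whose first index belongs to $\phi(x_1)$ and whose other indices belong to $\xi$ satisfies $\E\|K-\E K\|^2=(e^{-1}+o(1))\,n$.
\end{theorem}

A linear equivalent replaces $\phi(A\xi)$ by $cA\xi+\eta'$, where the law of $(\eta',\xi)$ does not depend on $A$. For $k\ge3$ its block $K$ does not depend on $A$, even if $\eta'$ is non-Gaussian. Its squared error is therefore at least of order $n$, while that of the TAP formula is bounded.

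\section{Proofs of Main Results}

We grow the matrix along a Brownian path while removing the state evolution noise. Along this path the true generating function and the TAP functional solve nearly the same equation. This controls their difference as long as some noise remains (Section~\ref{sec:interp}). The coupling shows that the last stretch of the path has a bounded effect on average (Section~\ref{sec:coupling}). A reverse Poincar\'e inequality then shows that this averaging cannot hide a large error (Section~\ref{sec:reverse}).

\subsection{The Centered System}\label{sec:centered}

\paragraph{Conventions.} Constants $C,c>0$ depend only on $(k,T,L,\delta)$, and further dependence is shown by a subscript. Pointwise bounds are stated for matrices of operator norm at most $3$. For other matrices, each quantity we estimate is at most a polynomial in $n$ and that norm. We have $\mathbb P[\|A\|_\op\ge2+r]\le2e^{-nr^2/4}$ \cite[Theorem~II.11]{davidson}. By L\'evy's inequality, the same bound holds up to a factor $2$ for the supremum along a Brownian path ending at $A$. Matrices of norm above $3$ therefore contribute at most $Ce^{-cn}$ to every moment below, and we omit this contribution. The same polynomial bounds let us assume that $n$ is large.

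We also assume that $f_t$, $g_t$ and $\varphi$ have bounded derivatives of all positive orders. To remove this assumption, convolve them with a narrow Gaussian. This preserves $L$, and the smoothed functions converge uniformly. For fixed $n$ and fixed $A$ with $\Sigma\succ0$, the parameters in Definition~\ref{def:SE} converge by induction on $t$. So does $\kappa_k$, and so does $\tau_k$ by \eqref{eq:CM} below. Fatou's lemma, with $\delta/2$ in place of $\delta$, gives the general case.

\paragraph{Change of Variables.} Suppose that $\Sigma\succeq\delta\Id$ and put $\Phi(w,\xi)=(\varphi(y,\xi)-\sE\varphi(y,\xi),\,h)$. Gaussian integration by parts in Definition~\ref{def:SE} gives
\begin{align}
\sE\Phi(w,\xi)=0,\qquad \Sigma_{st}=\frac1n\sE\ip{h_s,h_t},\qquad b_{st}=\frac1n\sE\tr\frac{\partial h_t}{\partial w_s}. \label{eq:match}
\end{align}
In particular $|b_{st}|$ is at most the Lipschitz constant of $h_t$. Induction on $t$ and the Poincar\'e inequality show that $\Phi$ is $C$-Lipschitz and $\|B\|+\|\Sigma\|\le C$, uniformly in $A$. Also, $\Phi$ has at most $Cn$ coordinates, and $h_t$ depends only on $(w_{<t},\xi)$. We call a triple $(\Phi,\Sigma,B)$ with these properties and $\Sigma\succeq\delta\Id$ a \emph{centered system}. Comparing \eqref{eq:x} with \eqref{eq:y} shows that
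\begin{align}
x=y(v,\xi),\qquad\text{where } v=\bA h(v,\xi). \label{eq:xv}
\end{align}

Until Section~\ref{sec:finish} we fix a deterministic centered system. For any $M\in\bbR^{n\times n}$, $\rho\in[0,1]$ and $u\in\bbR^{nT}$, let $v$ solve
\begin{align}
v=\bM h(v,\xi)+\sqrt{1-\rho}\,w+u,\qquad \bM=\Id_T\otimes M-\rho B^\top\otimes\Id_n. \label{eq:v}
\end{align}
This recursion is triangular in time, so $v$ is $C$-Lipschitz in $(w,\xi,u)$. With $\nu=(\lambda,\mu)$ and $\theta=(\nu,u)$, define
\begin{align*}
\Lambda(\theta;M,\rho)=\log\sE\exp\ip{\nu,\Phi(v,\xi)}.
\end{align*}
From now on $\Lambda_0=\Lambda(\cdot\,;0,0)$. This differs from \eqref{eq:L0} by a linear function of $\lambda$, and dropping it shifts $\kappa_1$ and $\tau_1$ by the same vector. Define $\Psi(\theta;M,\rho)$ by \eqref{eq:Q} and \eqref{eq:TAP}, with $(\bM,\rho\bS)$ in place of $(\bA,\bS)$, and set
\begin{align*}
D=\Lambda-\Psi.
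\end{align*}
Then $D(\cdot\,;0,0)=0$. For a function $F$ of $\theta$, let $F^{(\ell)}$ be its $\ell$-th derivative at $\theta=0$, and let $F^{[\ell]}$ be the block that involves only derivatives in $\nu$. We call these tensors \emph{coefficients}. Only orders bounded in terms of $k$ will occur.

\begin{prop}\label{prop:centered}
For a deterministic centered system and $A\sim\GOE(n)$, we have $\|D^{[k]}(A,1)\|_2\le C$.
\end{prop}

\subsection{A Hamilton--Jacobi Equation in the Matrix}

For a tensor $S$ of order at least two, let $\|S\|_*$ be the largest operator norm of a matrix obtained by splitting its indices into two nonempty groups. The rules for this norm are in Lemma~\ref{lem:tensor}. In particular, for the tensors below, $\|S\|_*\le C$ implies $\|S\|\le C\sqrt n$.

\begin{lemma}[A Priori Bounds]\label{lem:apriori}
Let $\|M\|_\op\le3$ and $\ell\ge2$.
\begin{enumerate}
\item[(a)] $\Psi$ is well defined near $\theta=0$, and its coefficients are polynomials in $(M,\rho)$. They satisfy $\Psi^{(1)}=0$ and $\|\Psi^{(\ell)}\|_*\le C$.
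\item[(b)] $\|\Lambda^{(1)}\|\le C\sqrt n$ and $\|\Lambda^{[\ell]}\|_*\le C$. If $\rho\le\rho_0<1$, then $\|\Lambda^{(\ell)}\|_*\le C_{\rho_0}$.
\item[(c)] The $(u,u)$ blocks of $\Lambda^{(2)}$ and $\Psi^{(2)}$ vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Lambda(0,u)=0$, all derivatives of $\Lambda$ in $u$ alone vanish at zero. Centering and the Poincar\'e inequality give $\sE\|\Phi(w,\xi)\|^2\le Cn$. The Lipschitz property gives the same bound for $\Phi(0,\xi)$, and then for $\Phi(v,\xi)$ at $u=0$. This bounds $\Lambda^{(1)}$, and Lemma~\ref{lem:cum}(b) bounds $\Lambda^{[\ell]}$. For $\rho<1$, a shift of $w$ gives
\begin{align}
\Lambda(\nu,u)=\log\sE\exp\Big(\ip{\nu,\Phi(v,\xi)|_{u=0}}+\frac{\ip{u,\bS^{-1}w}}{\sqrt{1-\rho}}\Big)-\frac{\ip{u,\bS^{-1}u}}{2(1-\rho)}. \label{eq:CM}
\end{align}
Applying Lemma~\ref{lem:cum}(b) to this expression completes (b).

Let $J_\Phi=\sE\,\partial\Phi/\partial w$, and let $\Pi$ select the $h$-coordinates of $\Phi$. In the blocks $(\nu,u)$,
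\begin{align*}
H=\begin{pmatrix}\cov\Phi&J_\Phi\\J_\Phi^\top&0\end{pmatrix},\qquad
HQ=\begin{pmatrix}J_\Phi\bM\Pi&*\\0&(\bM\Pi J_\Phi)^\top\end{pmatrix}.
\end{align*}
The matrix $\bM\Pi J_\Phi$ is strictly block lower triangular. Hence $(HQ)^{2T+1}=0$, and $(\Id-HQ)^{-1}$ is a polynomial in $(M,\rho)$ with operator norm at most $C$. As $\nabla\Lambda_0(0)=0$, the implicit function theorem gives $p(\theta)$ with $p(0)=0$. The expression for $\Psi$ in \eqref{eq:TAP} is stationary in $p$, so $\nabla\Psi=p$. In particular $\Psi^{(2)}=(\Id-HQ)^{-1}H$, which completes (c).

Finally let $\vartheta(\theta)=\theta+Qp(\theta)$. For $\ell\ge2$, the chain rule writes $(\Id-HQ)p^{(\ell)}$ as a sum of tensors $\Lambda_0^{(m+1)}[\vartheta^{(\ell_1)},\dots,\vartheta^{(\ell_m)}]$ with $m\ge2$ and $\ell_1+\dots+\ell_m=\ell$. Each is formed by successive contractions along a single index. Induction and Lemma~\ref{lem:tensor}(b) give (a).
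\end{proof}

Write $\partial_{ij}=\partial/\partial M_{ij}$, and let $\partial F$ be the array of all these derivatives. Set $\hbar=1$ when $F=\Lambda$ and $\hbar=0$ when $F=\Psi$. For two blocks $\alpha,\beta$ among the $u_t$ and $\mu_t$, define
\begin{align*}
P_{\alpha\beta}=\ip{\nabla_\alpha F,\nabla_\beta F},\qquad R_{\alpha\beta}=\tr\nabla_\alpha\nabla_\beta F,\qquad[\alpha,\beta]=P_{\alpha\beta}+\hbar R_{\alpha\beta}.
\end{align*}
The next identities have the form of Polchinski's equation \cite{polchinski}. The link between its inviscid version and tree expansions is classical \cite{brydges}.

\begin{lemma}\label{lem:HJ}
Both $F=\Lambda$ and $F=\Psi$ satisfy the following equations, where $\rho<1$ in the second one if $F=\Lambda$:
\begin{align}
\partial_{ij}F&=\sum_t\big(\partial_{u_{ti}}F\,\partial_{\mu_{tj}}F+\hbar\,\partial_{u_{ti}}\partial_{\mu_{tj}}F\big), \label{eq:HJ}\\
\partial_\rho F&=-\sum_{s,t}\big(b_{st}[u_t,\mu_s]+\tfrac12\Sigma_{st}[u_s,u_t]\big). \label{eq:HJrho}
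\end{align}
\end{lemma}

\begin{proof}
Let $Z=e^\Lambda$. To first order, changing $M_{ij}$ in \eqref{eq:v} has the same effect as changing each $u_{ti}$ in proportion to $h_{tj}$. Since $h_t$ does not depend on $u_t$,
\begin{align*}
\partial_{ij}Z=\sum_t\sE\big[h_{tj}\,\partial_{u_{ti}}e^{\ip{\nu,\Phi}}\big]=\sum_t\partial_{u_{ti}}\partial_{\mu_{tj}}Z.
\end{align*}
This is \eqref{eq:HJ}. The same argument gives the $b_{st}$ terms in \eqref{eq:HJrho}, and the heat equation gives the $\Sigma_{st}$ terms. For $\Psi$, stationarity in $p$ shows that its derivative with respect to $Q$ in a direction $Q'$ is $\frac12\ip{\nabla\Psi,Q'\nabla\Psi}$. Both equations follow.
\end{proof}

Put $a_t=\nabla_{u_t}\Lambda$, $m_t=\nabla_{\mu_t}\Psi$ and $r_t=\nabla_{u_t}D$. Subtracting the two versions of \eqref{eq:HJ} gives
\begin{align}
\partial_{ij}D=\sum_t\big(r_{ti}\,m_{tj}+a_{ti}\,\partial_{\mu_{tj}}D+\partial_{\mu_{tj}}a_{ti}\big),\qquad a_t(0)=m_t(0)=0. \label{eq:dD}
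\end{align}

\subsection{Interpolation}\label{sec:interp}

Let $(A_\rho)_{0\le\rho\le1}$ be the symmetric matrix Brownian motion with $A_0=0$ and $A_1=A$. The process $(A_\rho,\rho)$ has generator
\begin{align*}
\cL=\partial_\rho+\frac1{2n}\sum_{i,j}\partial_{ij}(\partial_{ij}+\partial_{ji}).
\end{align*}
A tensor-valued function $S$ of this process has quadratic variation at rate at most $\frac2n\|\partial S\|^2$.

For $F\in\{\Lambda,\Psi\}$, let $q_{\alpha\beta}=R_{\alpha\beta}(0)/n$ and define the mismatch $\psi(F)\ge0$ by
\begin{align*}
\psi(F)^2=n\sum_{s,t}\big((q_{\mu_s\mu_t}-\Sigma_{st})^2+(q_{\mu_tu_s}-b_{st})^2\big).
\end{align*}
It vanishes at $(M,\rho)=(0,0)$ by \eqref{eq:match}. By Lemma~\ref{lem:tensor}(c),
\begin{align}
\psi(\Lambda)\le\psi(\Psi)+C\|D^{(2)}\|. \label{eq:psi}
\end{align}

\begin{lemma}[Cancellation of the Drift]\label{lem:drift}
For $\|M\|_\op\le3$ and $\ell\ge1$,
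\begin{align*}
\|\cL F^{(\ell)}\|\le C\big(1+\psi(F)+\|F^{(1)}\|\big).
\end{align*}
For $F=\Psi$ this holds for all $\rho$. For $F=\Lambda$ it holds for $\rho\le\rho_0<1$, with $C=C_{\rho_0}$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:HJ} twice gives
\begin{align*}
\partial_{i'j'}\partial_{ij}F=\sum_{s,t}\sum_\pi\hbar^{3-|\pi|}\prod_{I\in\pi}F_I,
\end{align*}
with $0^0=1$. Here $\pi$ ranges over the eleven partitions of the list $(u_{ti},\mu_{tj},u_{si'},\mu_{sj'})$ in which some part meets both the first two entries and the last two. The factor $F_I$ is the derivative of $F$ in the variables of $I$. In $\cL$ we set $(i',j')=(i,j)$ or $(j,i)$ and sum. This contracts the four entries in two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$. The pairs are $(u_t,u_s),(\mu_t,\mu_s)$ in the first case and $(u_t,\mu_s),(\mu_t,u_s)$ in the second.

In each case, eight partitions have a part that meets both contracted pairs. The coefficients of these terms are sums of tensors of four types, built from coefficients $S,S',S''$ of $F$:
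\begin{itemize}
\item a double trace of $S$;
\item a trace of $S$, where $S$ has order at least three, contracted with $S'$;
\item $S$ and $S'$ contracted along two indices;
\item a chain $S'\cdot S\cdot S''$.
\end{itemize}
By Lemmas~\ref{lem:apriori} and~\ref{lem:tensor}, each has norm at most $Cn$.

The other three partitions sum to
\begin{align}
R_{\alpha\beta}P_{\alpha'\beta'}+P_{\alpha\beta}R_{\alpha'\beta'}+\hbar R_{\alpha\beta}R_{\alpha'\beta'}. \label{eq:three}
\end{align}
By the same lemmas, every coefficient of positive order of a function $P$ or $R$ has norm at most $C\sqrt n$. Also $|P(0)|\le\|F^{(1)}\|^2\le C\sqrt n\|F^{(1)}\|$ and $R(0)=nq$. Therefore the $\ell$-th coefficient of \eqref{eq:three} differs from that of
\begin{align*}
n\,q_{\alpha\beta}[\alpha',\beta']+n\,q_{\alpha'\beta'}[\alpha,\beta]
\end{align*}
by at most $Cn(1+\|F^{(1)}\|)$. Sum over $s,t$ and both cases, divide by $2n$, and add \eqref{eq:HJrho}. Since $q_{u_su_t}=0$, we find that $\cL F^{(\ell)}$ is within $C(1+\|F^{(1)}\|)$ of
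\begin{align*}
\sum_{s,t}\Big(\tfrac12(q_{\mu_s\mu_t}-\Sigma_{st})[u_s,u_t]^{(\ell)}+(q_{\mu_tu_s}-b_{st})[u_t,\mu_s]^{(\ell)}\Big).
\end{align*}
This has norm at most $C\psi(F)$.
\end{proof}

\begin{lemma}\label{lem:interp}
Evaluate all functions at $(A_\rho,\rho)$, and let $1\le\ell\le k$.
\begin{enumerate}
\item[(a)] For $\rho\le1$, $\|\psi(\Psi)\|_2\le C$ and $\big\|\E[\Psi^{(\ell)}(A,1)\mid A_\rho]-\Psi^{(\ell)}(A_\rho,\rho)\big\|_2\le C$.
\item[(b)] For $\rho<1$, $\|D^{(\ell)}\|_2+\|\psi(\Lambda)\|_2\le C_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the two Gr\"onwall arguments, stop the process when $\|A_\rho\|_\op$ reaches $3$.

Up to additive constants, $\psi(\Psi)$ is the norm of an array of variables $n^{-1/2}\tr S$, where $S$ is an $n\times n$ block of $\Psi^{(2)}$. By Lemma~\ref{lem:drift}, their drifts are at most $C(1+\psi(\Psi))$. By \eqref{eq:HJ}, $\partial\tr S$ is a sum of products of two blocks of $\Psi^{(2)}$, so it has norm at most $C\sqrt n$. The quadratic variation rates are therefore bounded. It\^o's formula and Gr\"onwall's inequality give $\E\psi(\Psi)^2\le C$. The second claim in (a) follows by integrating the drift of the polynomial $\Psi^{(\ell)}$ over $[\rho,1]$.

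For (b), let $\mathcal D^2=\sum_{\ell=1}^{\max(k,2)}\|D^{(\ell)}\|^2$. Since $a_t(0)=m_t(0)=0$, the $\ell$-th coefficients of the first two terms in \eqref{eq:dD} involve only coefficients of $D$ of order at most $\ell$. Their other factors, and the third term, have norm at most $C_\rho\sqrt n$ on $[0,\rho]$. Hence
\begin{align*}
\tfrac2n\|\partial D^{(\ell)}\|^2\le C_\rho(1+\mathcal D^2).
\end{align*}
Lemma~\ref{lem:drift}, \eqref{eq:psi} and $\Lambda^{(1)}=D^{(1)}$ give $\|\cL D^{(\ell)}\|\le C_\rho(1+\psi(\Psi)+\mathcal D)$. As $\mathcal D=0$ initially, It\^o's formula and Gr\"onwall's inequality give $\E\mathcal D^2\le C_\rho$. The bound on $\psi(\Lambda)$ follows from \eqref{eq:psi}.
\end{proof}

\subsection{A Lipschitz Gaussian Coupling}\label{sec:coupling}

The constants in Lemma~\ref{lem:interp}(b) diverge as $\rho\to1$. We cross the remaining interval with the coupling of \cite{reeves}. Part (a) of the next lemma is a version of the bound proved there. For part (b), we need the coupled processes to be Lipschitz functions of one Gaussian vector.

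\begin{lemma}\label{lem:coupling}
Let $h_t(v_{<t},\xi)\in\bbR^n$ and $X(v,\xi)$ be any $L$-Lipschitz functions, where $X$ has at most $Ln$ coordinates. Let $\delta\Id\preceq\Sigma\preceq L\Id$, and let $B$ be strictly upper triangular with $\|B\|\le L$. Let $v_t=Gh_t-\sum_{s<t}b_{st}h_s$ with $G\sim\GOE(n)$. For $w\sim\normal(0,\Sigma\otimes\Id_n)$ independent of $\xi$, evaluate $h$ at $(w,\xi)$ and put
\begin{align*}
\psi^2=n\sum_{s,t}\Big(\big(\tfrac1n\E\ip{h_s,h_t}-\Sigma_{st}\big)^2+\big(\tfrac1n\E\tr\tfrac{\partial h_t}{\partial w_s}-b_{st}\big)^2\Big).
\end{align*}
If $\psi\le c\sqrt n$, then:
\begin{enumerate}
\item[(a)] there is a coupling, with the same $\xi$, such that $(\E\|v-w\|^4)^{1/4}\le C(1+\psi)$;
\item[(b)] the unconditional $k$-th cumulant tensors of $X(v,\xi)$ and $X(w,\xi)$ differ in norm by at most $C(1+\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Collect the $h_t(v,\xi)$ and $v_t$ as columns of $n\times T$ matrices $\sH$ and $\sV$. Gram--Schmidt gives $\sH=\sQ R$, with $R$ upper triangular and orthogonal columns $q_t$ of length $\sqrt n$. If $h_t$ lies in the span of the earlier columns, choose $q_t$ by any fixed rule. By Gaussian conditioning, the recursion can be generated from independent standard Gaussians $z_t\in\bbR^n$ and $\gamma_t\in\bbR$ through
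\begin{align*}
Gq_t=z_t+\frac1n\sum_{s<t}\big(\ip{z_s,q_t}-\ip{z_t,q_s}\big)q_s+\frac{\gamma_t}{\sqrt n}q_t.
\end{align*}
Indeed, this formula gives $\ip{q_s,Gq_t}=\ip{Gq_s,q_t}$ for $s<t$. The remaining component is centered Gaussian with the required covariance $P+q_tq_t^\top/n$, where $P$ projects onto $\{q_1,\dots,q_{t-1}\}^\perp$.

Write the formula as $G\sQ=\sZ+\sQ N$, with $N$ upper triangular. When $R$ is invertible,
\begin{align*}
\sV=\sZ R+\sH(R^{-1}NR-B).
\end{align*}
Let $\Sigma=\Omega^\top\Omega$ be the Cholesky factorization, and let $w_t$ be the columns of $\sZ\Omega$. The matrices $R$ and $N$ are smooth functions of
\begin{align*}
o=\big(\sH^\top\sH/n,\ \sZ^\top\sH/n,\ \gamma/\sqrt n\big)
\end{align*}
in a ball of fixed radius around $o^*=(\Sigma,\Omega B,0)$. At $o^*$ we have $R=\Omega$. Moreover $\sZ^\top\sQ/n=\Omega B\Omega^{-1}$ is then strictly upper triangular, so it equals $N$, and $R^{-1}NR=B$. By triangularity,
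\begin{align}
v_t=w_t+\sum_{s\le t}\big(\alpha_{st}(o_t)z_s+\beta_{st}(o_t)h_s\big), \label{eq:rep}
\end{align}
where $o_t$ is the part of $o$ with indices at most $t$. This holds when $o_t$ is in a ball of fixed radius around $o_t^*$. The functions $\alpha_{st},\beta_{st}$ are $C$-Lipschitz there and vanish at the center.

Define $\tilde v$ by \eqref{eq:rep} with two truncations. First, in the sum and in $o_t$, project $z_s$ and $h_s(\tilde v,\xi)$ onto the ball of radius $K\sqrt n$, for a large constant $K$. Call the resulting array $\tilde o$. Second, project $\tilde o_t$ onto the ball around $o_t^*$ before applying $\alpha_{st}$ and $\beta_{st}$. By induction, $\tilde o$ is $(C/\sqrt n)$-Lipschitz and $\tilde v$ is $C$-Lipschitz in $(z,\gamma,\xi)$.

Let $o^w$ be defined like $\tilde o$, using $h_s(w,\xi)$. Then $\|\tilde v_t-w_t\|\le C\sqrt n\|\tilde o_t-o_t^*\|$ and $\sqrt n\|\tilde o_t-o_t^w\|\le C\|\tilde v_{<t}-w_{<t}\|$. Induction gives
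\begin{align}
\|\tilde v-w\|+\sqrt n\|\tilde o-o^*\|\le C\sqrt n\|o^w-o^*\|. \label{eq:vo}
\end{align}
Since $\E\|h_s(w,\xi)\|^2\le Cn$, Gaussian concentration shows that $z_s$ and $h_s(w,\xi)$ have norm at most $K\sqrt n/2$ except with probability $Ce^{-cn}$. Integration by parts then gives $\|\E o^w-o^*\|\le C(1+\psi)/\sqrt n$. As $o^w$ is $(C/\sqrt n)$-Lipschitz, the right side of \eqref{eq:vo} has $L^4$ norm at most $C(1+\psi)$.

If $\psi/\sqrt n$ is small enough, concentration and \eqref{eq:vo} also show that no truncation is active, except with probability $Ce^{-cn}$. When none is active, $\tilde v=v$. The moments of $v$ and $\tilde v$ grow polynomially in $n$, so (a) follows.

For (b), subtract a constant so that $\E X(w,\xi)=0$. Replacing $v$ by $\tilde v$ changes the moments of $X$, and hence its cumulants, by at most $Ce^{-cn}$. Now apply Lemma~\ref{lem:cum}(c) to $X(\tilde v,\xi)$ and $X(w,\xi)$.
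\end{proof}

\begin{lemma}\label{lem:weak}
For $\rho<1$ and $1\le\ell\le k$, we have $\big\|\E[D^{[\ell]}(A,1)\mid A_\rho]\big\|_2\le C_\rho$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:interp}, it is enough to prove
\begin{align}
\big\|\E[\Lambda^{[\ell]}(A,1)\mid A_\rho]-\Lambda^{[\ell]}(A_\rho,\rho)\big\|\le C\big(1+\psi(\Lambda)+\|\Lambda^{(1)}\|\big), \label{eq:anneal}
\end{align}
with the right side evaluated at $(A_\rho,\rho)$. Condition on $A_\rho$, and write $A=A_\rho+\sigma G$ with $\sigma=\sqrt{1-\rho}$ and $G\sim\GOE(n)$. Let $\bM$ correspond to $(A_\rho,\rho)$. For $v'\in\bbR^{nT}$, solve $v=\bM h(v,\xi)+\sigma v'$, and set $h'(v',\xi)=h(v,\xi)$ and $\Phi'(v',\xi)=\Phi(v,\xi)$. At $u=0$, the system \eqref{eq:v} for $(A_\rho,\rho)$ is obtained by taking $v'=w$. The system for $(A,1)$ is obtained by taking
\begin{align}
v_t'=Gh_t'-\sum_{s<t}\sigma b_{st}h_s'. \label{eq:vprime}
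\end{align}

Run $\ell$ copies of \eqref{eq:vprime} one after another, with the same $G$ and independent inputs. This is a recursion with $\ell T$ steps. We compare it with the Gaussian process with parameters $(\Id_\ell\otimes\Sigma,\ \Id_\ell\otimes\sigma B)$, under which the copies are independent. Within one copy,
\begin{align*}
\tfrac1n\sE\ip{h_s',h_t'}=q_{\mu_s\mu_t}+\tfrac1n\ip{\sE h_s',\sE h_t'},\qquad \tfrac1n\sE\tr\tfrac{\partial h_t'}{\partial w_s}=\sigma q_{\mu_tu_s}.
\end{align*}
Between copies, only the product of the means remains. Since $\|\Lambda^{(1)}\|\le C\sqrt n$, the mismatch in Lemma~\ref{lem:coupling} satisfies $\psi\le C(\psi(\Lambda)+\|\Lambda^{(1)}\|)$. If $\psi>c\sqrt n$, then \eqref{eq:anneal} already follows from Lemma~\ref{lem:apriori}(b).

Otherwise we use Good's formula \cite{good}. Let $\omega$ be a primitive $\ell$-th root of unity, and let $X=\sum_{j=1}^\ell\omega^j\Phi'_j$, where $\Phi_j'$ is the output of copy $j$. Given $G$, the copies are i.i.d. Hence the conditional cumulants of $X$ of order below $\ell$ vanish, and the one of order $\ell$ is $\ell\Lambda^{[\ell]}(A,1)$. The same statements then hold for the conditional moments. Averaging over $G$ shows that the $\ell$-th cumulant of $X$ is $\ell\,\E[\Lambda^{[\ell]}(A,1)\mid A_\rho]$. Under the comparison process it is $\ell\Lambda^{[\ell]}(A_\rho,\rho)$. Lemma~\ref{lem:coupling}(b), applied to the real and imaginary parts of $X$ jointly, proves \eqref{eq:anneal}.
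\end{proof}

\subsection{A Reverse Poincar\'e Inequality}\label{sec:reverse}

In this section $(M,\rho)=(A,1)$ and $u=0$, and coefficients are taken in $\nu$ only. Let $\cE=\sum_{\ell=1}^k\|D^{[\ell]}\|$.

\begin{lemma}\label{lem:reverse}
For $1\le\ell\le k$, we have $\|\partial D^{[\ell]}\|_2\le C\sqrt n\,(1+\|\cE\|_2)$.
\end{lemma}

By \eqref{eq:dD}, the task is to bound the error $r_t$ in the response by the error in the cumulants. No noise remains, so we integrate by parts in $A$ itself.

Let $\cJ_t=\partial\Phi(v,\xi)/\partial u_t$ be the total derivative along \eqref{eq:v}, and let $\cJ_{st}=\partial h_s/\partial u_t$ be its blocks. Then $\|\cJ_t\|_\op\le C$ and $\partial_{ij}\Phi=\sum_t\cJ_te_i\,h_{tj}$.

\paragraph{The Onsager Coefficients.} Let $\hat B$ be the strictly upper triangular matrix with entries $\hat b_{st}=\frac1n\tr\cJ_{ts}$. We first show that
\begin{align}
\|\hat B-B\|_2\le C/\sqrt n. \label{eq:Bhat}
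\end{align}
Let $\sH,\sV$ have columns $h_t,v_t$, and set $\hat\Sigma=\sH^\top\sH/n$. In this paragraph $O(\cdot)$ refers to $\|\cdot\|_2$. The matrix $U=h_sh_t^\top/n$ satisfies $U=O(1)$ and $\partial U=O(\sqrt n)$. The chain rule gives
\begin{align*}
\frac1n\sum_{i,j}(\partial_{ij}+\partial_{ji})U_{ij}=(\hat B^\top\hat\Sigma+\hat\Sigma\hat B)_{st}+\frac1{n^2}\sum_{t'}\ip{h_{t'},\cJ_{tt'}h_s+\cJ_{st'}h_t}.
\end{align*}
The last term is $O(1/n)$. Lemma~\ref{lem:div}(a), applied conditionally on $\xi$, therefore yields
\begin{align*}
\tfrac1n\sH^\top A\sH=\hat B^\top\hat\Sigma+\hat\Sigma\hat B+O(n^{-1/2}).
\end{align*}
On the other hand, $A\sH=\sV+\sH B$. By \eqref{eq:match}, Lemma~\ref{lem:coupling}(a) applies with $\psi=0$. Together with the Poincar\'e inequality for the comparison process, it gives $\hat\Sigma=\Sigma+O(n^{-1/2})$ and $\frac1n\sH^\top\sV=B^\top\Sigma+O(n^{-1/2})$. Thus
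\begin{align*}
(\hat B-B)^\top\Sigma+\Sigma(\hat B-B)=O(n^{-1/2}).
\end{align*}
The left side is $\Omega^\top(N^\top+N)\Omega$ with $N=\Omega(\hat B-B)\Omega^{-1}$. Since $N$ is strictly upper triangular, $\|N^\top+N\|=\sqrt2\|N\|$. This proves \eqref{eq:Bhat}. Combined with Lemma~\ref{lem:interp}(a), it shows that
\begin{align*}
\chi=1+\psi(\Psi)+\big(n\,\sE\|\hat B-B\|^2\big)^{1/2}
\end{align*}
satisfies $\|\chi\|_2\le C$.

\paragraph{Traces of the Responses.} Let $\sE_\nu$ denote expectation tilted by $e^{\ip{\nu,\Phi}}$. Then $a_t=(\sE_\nu\cJ_t)^\top\nu$. By Lemma~\ref{lem:cum}(a), the coefficients of $\sE_\nu\cJ_t$ and $a_t$ have norm at most $C\sqrt n$. By Lemma~\ref{lem:apriori}(a), so do those of $m_t$ and $r_t$. In particular, \eqref{eq:dD} gives the crude bound
\begin{align}
\|\partial D^{[\ell]}\|\le Cn. \label{eq:crude}
\end{align}

For an $\bbR^n$-valued function $F$, write $\dv_sF=\sum_j\partial_{\mu_{sj}}F_j$. Direct differentiation gives
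\begin{align*}
\dv_sa_t-nb_{ts}=n\,\sE_\nu[\hat b_{ts}-b_{ts}]+\big\langle\nu,\ \sE_\nu[\cJ_th_s]-\sE_\nu[\cJ_t]\,\sE_\nu[h_s]\big\rangle.
\end{align*}
Each coefficient of the right side has norm at most $C\sqrt n\chi$. For the first two terms this is Lemma~\ref{lem:cum}(a). In the third, the constant part of $\sE_\nu h_s$ contributes $\sE_\nu[\cJ_t\,\sE h_s]$, to which the same lemma applies. The other coefficients of $\sE_\nu h_s$ have bounded $\|\cdot\|_*$, so Lemma~\ref{lem:tensor}(b) applies.

The same bound holds for the coefficients of $\dv_s\nabla_{u_t}\Psi-nb_{ts}$ and $\dv_sm_t-n\Sigma_{st}$. At order zero this is the definition of $\psi(\Psi)$, and at higher orders it is Lemma~\ref{lem:tensor}(c). We conclude that
\begin{align}
\text{the coefficients of $\dv_sr_t$ and of $\dv_sm_t-n\Sigma_{st}$ have norm at most $C\sqrt n\chi$.} \label{eq:traces}
\end{align}

\paragraph{Recovering the Response.} Let $S$ be the matrix with entries $S_{ij}=(\partial_{ij}+\partial_{ji})D$. By \eqref{eq:dD},
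\begin{align*}
S=\sum_t(r_tm_t^\top+m_tr_t^\top)+S',\qquad\|S'^{[\ell]}\|\le C\sqrt n(1+\cE).
\end{align*}
Apply $\dv_s$ to each row. By Lemma~\ref{lem:tensor}(c), $\|(\dv_sS')^{[\ell-1]}\|\le Cn(1+\cE)$. Moreover,
\begin{align*}
\dv_s(r_tm_t^\top+m_tr_t^\top)=r_t\dv_sm_t+m_t\dv_sr_t+(\nabla_{\mu_s}r_t)m_t+(\nabla_{\mu_s}m_t)r_t.
\end{align*}
By \eqref{eq:traces}, this differs from $n\Sigma_{st}r_t$ by a function whose coefficients have norm at most $Cn\chi$. Therefore
\begin{align}
\Big\|\sum_t\Sigma_{st}r_t^{[\ell-1]}\Big\|\le\frac1n\big\|(\dv_sS)^{[\ell-1]}\big\|+C(\chi+\cE). \label{eq:response}
\end{align}

The first term on the right is a divergence in the matrix. Indeed,
\begin{align*}
(\dv_sS)_i^{[\ell-1]}=\sum_j(\partial_{ij}+\partial_{ji})X_j,\qquad X=(\nabla_{\mu_s}D)^{[\ell-1]},
\end{align*}
and $X$ is a block of $D^{[\ell]}$. Apply Lemma~\ref{lem:div}(b) for each value of the other $\ell-1$ indices, and sum. With \eqref{eq:crude}, this gives
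\begin{align*}
\frac1n\big\|(\dv_sS)^{[\ell-1]}\big\|_2\le\|AX\|_2+C\|X\|_2+\frac Cn\|\partial X\|_2\le C(1+\|\cE\|_2).
\end{align*}
Since $\Sigma\succeq\delta\Id$, \eqref{eq:response} yields $\|r_t^{[\ell-1]}\|_2\le C(1+\|\cE\|_2)$ for all $t$ and all $1\le\ell\le k$. Substituting in \eqref{eq:dD}, and using $m_t(0)=a_t(0)=0$, proves Lemma~\ref{lem:reverse}. \qed

\subsection{Proof of the Upper Bound (Theorem~\ref{thm:main})}\label{sec:finish}

\paragraph{Proof of Proposition~\ref{prop:centered}.} The Poincar\'e inequality for the increment $A-A_\rho$ gives
\begin{align*}
\|D^{[\ell]}(A,1)\|_2\le\big\|\E[D^{[\ell]}(A,1)\mid A_\rho]\big\|_2+\sqrt{2(1-\rho)/n}\;\|\partial D^{[\ell]}(A,1)\|_2.
\end{align*}
Sum over $\ell\le k$ and apply Lemmas~\ref{lem:weak} and~\ref{lem:reverse}:
\begin{align*}
\|\cE\|_2\le C_\rho+C\sqrt{1-\rho}\,(1+\|\cE\|_2).
\end{align*}
The constant $C$ does not depend on $\rho$, and $\|\cE\|_2$ is finite. Choosing $\rho<1$ with $C\sqrt{1-\rho}\le1/2$ proves the proposition.

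\paragraph{Removing the Dependence on the Means.} The centered system of Section~\ref{sec:centered} depends on $A$, but only through the adaptively chosen products $A\bar f_1,\dots,A\bar f_T$. These products also determine the event $\{\Sigma\succeq\delta\Id\}$, on which we work. Let $P$ project onto $\{\bar f_1,\dots,\bar f_T\}^\perp$, take an independent $G\sim\GOE(n)$, and set
\begin{align*}
\tilde A=PAP+G-PGP.
\end{align*}
By Gaussian conditioning, $\tilde A\sim\GOE(n)$ is independent of these products. Applying Proposition~\ref{prop:centered} conditionally, $D^{[1]}(\tilde A,1)$ and $D^{[k]}(\tilde A,1)$ have second moments at most $C$.

It remains to replace $\tilde A$ by $A$. Their difference has rank at most $2T$, so $\|A-\tilde A\|\le C$ when both have operator norm at most $3$. By \eqref{eq:HJ}, the derivative of $\Psi$ in a direction $M'$ is $\sum_t\ip{\nabla_{u_t}\Psi,M'\nabla_{\mu_t}\Psi}$. Both gradients vanish at $\theta=0$, so Lemma~\ref{lem:tensor}(b) bounds each coefficient by $C\|M'\|$. Hence
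\begin{align*}
\|\Psi^{[k]}(A,1)-\Psi^{[k]}(\tilde A,1)\|\le C.
\end{align*}

Let $v$ and $\tilde v$ solve \eqref{eq:v} for $A$ and $\tilde A$, with $\rho=1$ and $u=0$. Then $\tilde v$ also solves the recursion for $A$ with the field $u_t=(\tilde A-A)\tilde h_t$, where $\tilde h_t=h_t(\tilde v,\xi)$. Thus
\begin{align*}
\sE\|v-\tilde v\|^2\le C\|A-\tilde A\|^2\sum_t\big\|\sE\tilde h_t\tilde h_t^\top\big\|_\op\le C\big(1+\|D^{[1]}(\tilde A,1)\|^2\big).
\end{align*}
The last step uses that $\tilde h_t$ has covariance of bounded operator norm and that its mean is a block of $D^{[1]}(\tilde A,1)$. Lemma~\ref{lem:cum}(c) now gives
\begin{align*}
\|\Lambda^{[k]}(A,1)-\Lambda^{[k]}(\tilde A,1)\|\le C\big(1+\|D^{[1]}(\tilde A,1)\|\big).
\end{align*}
By \eqref{eq:xv}, $\kappa_k(A)-\tau_k(A)$ is a block of $D^{[k]}(A,1)$. The theorem follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:low} and~\ref{cor:laws}}

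\paragraph{Mean and Covariance.} The formula for $\tau_1$ follows from $\nabla\Psi=p$. The Hessian of $\Psi$ depends only on the quadratic part of $\Lambda_0$. With $z=J'^\top\lambda+J^\top\mu$, that part is
\begin{align*}
\ip{z,u}+\tfrac12\ip{z,\bS z}+\tfrac12\var\big(\ip{\lambda,\eta'}+\ip{\mu,\eta}\big).
\end{align*}
At $\theta=(\lambda,0,0)$, \eqref{eq:TAP} evaluates it at $\mu=\bA^\top p_u$ and $u=\bA p_\mu-\bS p_u$, and requires $p_u=z$. Hence $p_u=(\Id-J^\top\bA^\top)^{-1}J'^\top\lambda$. The first two terms cancel against $\frac12\ip{p,Qp}$. What remains is $\frac12\var\ip{\lambda,\eta'+J'(\Id-\bA J)^{-1}\bA\eta}$. \qed

\paragraph{Projections.} If $X$ is a centered $C$-Lipschitz function of a Gaussian vector, then $|\sE e^{\ip{\theta,X}}-1|\le1/2$ for all complex $\theta$ with $\|\theta\|\le c$. By \eqref{eq:CM}, $\Lambda_0$ is therefore holomorphic and bounded on a complex ball of fixed radius. On $\mathcal G$ we have $\|Q\|_\op+\|(\Id-HQ)^{-1}\|_\op\le C$. Cauchy's estimates and the contraction mapping theorem then solve \eqref{eq:TAP} on a smaller ball of fixed radius.

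Consequently, after their linear terms are removed, both functions in the corollary are holomorphic and bounded by $C$ on a complex ball of radius $2r_0\le1$. Their Taylor terms of order $\ell\ge2$ are at most $C2^{-\ell}$ for $\|\lambda\|\le r_0$. Choose $k$ so that the orders above $k$ contribute at most $\varepsilon/2$.

For $\ell\le k$, view $\kappa_\ell-\tau_\ell$ as a linear map in its first index. At most $(2k/\varepsilon)^2\|\kappa_\ell-\tau_\ell\|^2$ of its singular values exceed $\varepsilon/(2k)$. Let $V(A)$ be the orthogonal complement of all the corresponding singular vectors. On $V(A)$ the orders up to $k$ contribute at most $\varepsilon/2$, and Theorem~\ref{thm:main} bounds the expected codimension. \qed

\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:LB})}

Here $h_1=\xi$, $y_1=w$ and $\bA=A$. Split $\lambda=(\lambda',\lambda'')$ according to the two parts of $\varphi$. At $\lambda'=0$ and $\mu=u=0$, the TAP equations give $p_u=0$ and $p_\mu=\lambda''$. At this point,
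\begin{align*}
\nabla_{\lambda'}\Psi=\sE\phi(w+A\lambda''),\qquad \nabla_{\lambda'}\log\sE e^{\ip{\lambda,\varphi}}=\sE\phi(A\xi+A\lambda'').
\end{align*}
Let $A_i$ be the $i$-th row of $A$ and $s_i=\|A_i\|^2$. Every derivative of $\phi$ has the form $\pm\sin\pm\cos$. Differentiating $k-1$ times in $\lambda''$ shows that the $i$-th slice of $K$ is $\pm e^{-s_i/2}A_i^{\otimes(k-1)}$. The corresponding slice of $\tau_k$ is $\pm e^{-1/2}A_i^{\otimes(k-1)}$, with the same sign. Hence
\begin{align*}
\E\|\kappa_k-\tau_k\|^2\ge n\,\E\big[(e^{-s_1/2}-e^{-1/2})^2s_1^{k-1}\big].
\end{align*}
Since $\sqrt n(s_1-1)$ converges in law to $\normal(0,2)$, Fatou's lemma gives the lower limit $1/(2e)$.

Next, $\frac1n\E\|K\|^2=\E[e^{-s_1}s_1^{k-1}]\to e^{-1}$. If $A_1'$ is an independent copy of the row $A_1$, then $\frac1n\|\E K\|^2\le\E|\ip{A_1,A_1'}|^{k-1}$. This tends to zero for $k\ge2$. \qed

\section{Further Technical Results}

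\subsection{Tensor Norms}

Write $S\cdot S'$ for the contraction of one index of $S$ with one index of $S'$. Write $\tr S$ for the contraction of two $n$-dimensional indices of $S$.

\begin{lemma}\label{lem:tensor}
The following bounds hold whenever the norms in them are defined.
\begin{enumerate}
\item[(a)] If $S$ has an index of dimension $N$, then $\|S\|\le\sqrt N\|S\|_*$. A contraction of $S$ with $S'$ along any number of indices has norm at most $\|S\|\|S'\|$.
\item[(b)] $\|S\cdot S'\|\le\|S\|_*\|S'\|$ and $\|S\cdot S'\|_*\le\|S\|_*\|S'\|_*$.
\item[(c)] $\|\tr S\|\le\sqrt n\|S\|$. If $S$ has order at least three, then $\|\tr S\|\le\sqrt n\|S\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
After grouping indices, (a) and the first part of (b) are standard matrix inequalities. For (c), apply $S$ to the matrix $\Id_n$, which has norm $\sqrt n$.

For the second part of (b), split the free indices into nonempty sets of inputs and outputs. Each tensor has a free index. Hence one of them, say $S$, has an input while the other has an output. Treat the contracted index as an output of $S$ and an input of $S'$. The resulting matrix is $(\Id\otimes S')(S\otimes\Id)$, and its operator norm is at most $\|S\|_*\|S'\|_*$.
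\end{proof}

\subsection{Cumulants of Lipschitz Functions}

The next proof iterates the Poincar\'e inequality on polynomials. This is a standard device in higher-order concentration; see for example \cite{adamczak}.

\begin{lemma}\label{lem:cum}
Let $X,X'$ be $L$-Lipschitz vector-valued functions of one standard Gaussian vector, and let $U$ be a square integrable random vector on the same space.
\begin{enumerate}
\item[(a)] For $k\ge0$, the $k$-th derivative at zero of $\nu\mapsto\E[Ue^{\ip{\nu,X}}]/\E e^{\ip{\nu,X}}$ has norm at most $k!L^k\|U\|_2$. This derivative is the joint cumulant $\kappa(U,X,\dots,X)$.
\item[(b)] For $k\ge2$, $\|\kappa_k(X)\|_*\le C(k,L)$.
\item[(c)] For $k\ge1$, $\|\kappa_k(X)-\kappa_k(X')\|\le C(k,L)\|X-X'\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W(\nu)=\log\E e^{\ip{\nu,X}}$, and let $\mathcal A_k$ be the $k$-th derivative of $e^{\ip{\nu,X}-W(\nu)}$ at $\nu=0$. These Appell polynomials have mean zero for $k\ge1$. For a symmetric tensor $S$ with slices $S_i$, they satisfy $\partial_{X_i}\ip{S,\mathcal A_k}=k\ip{S_i,\mathcal A_{k-1}}$. The Poincar\'e inequality and induction give
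\begin{align}
\E\ip{S,\mathcal A_k}^2\le k^2L^2\sum_i\E\ip{S_i,\mathcal A_{k-1}}^2\le(k!L^k)^2\|S\|^2. \label{eq:appell}
\end{align}
The derivative in (a) is $\E[U\otimes\mathcal A_k]$. Applying Cauchy--Schwarz and \eqref{eq:appell} to each coordinate of $U$ proves (a).

For (b), let $k=p+q$ with $p,q\ge1$. By \eqref{eq:appell}, the matrix $\E[\mathcal A_p\otimes\mathcal A_q]$ has operator norm at most $p!q!L^k$. It is also a derivative of $\exp(W(\nu+\nu')-W(\nu)-W(\nu'))$ at zero. It is therefore a sum of tensor products of cumulants, over partitions in which every part meets both groups of indices. The partition with one part gives $\kappa_k(X)$. Every other term is a Kronecker product of lower cumulants arranged as matrices, and is bounded by induction.

For (c), multilinearity writes the difference as a sum of $k$ joint cumulants $\kappa(X,\dots,X,X-X',X',\dots,X')$. Apply (a) to the Lipschitz vector $(X,X')$ with $U=X-X'$.
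\end{proof}

\subsection{Gaussian Divergence Bounds}

For a standard Gaussian vector $Y$ and a smooth vector field $F$ with $F$ and $\nabla F$ square integrable, the divergence identity (see, e.g., \cite{bellec}) states that
\begin{align}
\E\big(\ip{Y,F}-\dv F\big)^2=\E\|F\|^2+\E\tr\big((\nabla F)^2\big)\le\E\|F\|^2+\E\|\nabla F\|^2. \label{eq:stein}
\end{align}

\begin{lemma}\label{lem:div}
Let $A\sim\GOE(n)$. Let $U\in\bbR^{n\times n}$ and $X\in\bbR^n$ be smooth functions of an $n\times n$ matrix, evaluated at $A$, that grow at most polynomially together with their first derivatives. Then
\begin{align*}
\text{(a)}\quad&\E\Big(\ip{A,U}-\frac1n\sum_{i,j}(\partial_{ij}+\partial_{ji})U_{ij}\Big)^2\le\frac2n\E\|U\|^2+\frac4{n^2}\E\|\partial U\|^2,\\
\text{(b)}\quad&\sum_i\E\Big((AX)_i-\frac1n\sum_j(\partial_{ij}+\partial_{ji})X_j\Big)^2\le2\,\E\|X\|^2+\frac8{n^2}\E\|\partial X\|^2.
\end{align*}
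\end{lemma}

\begin{proof}
Write $A=(Y+Y^\top)/\sqrt{2n}$, so that $\partial/\partial Y_{ij}=(\partial_{ij}+\partial_{ji})/\sqrt{2n}$. Part (a) is \eqref{eq:stein} for $F=(U+U^\top)/\sqrt{2n}$.

For the $i$-th term in (b), take $U=e_iX^\top$. Then $F$ is supported on the set $I_i$ of entries in row $i$ or column $i$. Apply \eqref{eq:stein} to these entries of $Y$, conditionally on the others. The resulting bound is
\begin{align*}
\frac2n\E\|X\|^2+\frac2n\sum_{(j,j')\in I_i}\E\Big\|\frac{\partial X}{\partial Y_{jj'}}\Big\|^2.
\end{align*}
Each entry belongs to at most two sets $I_i$, and $\|\nabla_YX\|^2\le\frac2n\|\partial X\|^2$. Summing over $i$ proves (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{adamczak} R.~Adamczak and P.~Wolff, ``Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order,'' \emph{Probab. Theory Related Fields}, vol.~162, 2015.

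\bibitem{adhikari} A.~Adhikari, C.~Brennecke, P.~von Soosten, and H.-T.~Yau, ``Dynamical approach to the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{J. Stat. Phys.}, vol.~183, 2021.

\bibitem{bayati} M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, 2011.

\bibitem{bellec} P.~C.~Bellec and C.-H.~Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{berthier} R.~Berthier, A.~Montanari, and P.-M.~Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol.~9, 2020.

\bibitem{biroli} G.~Biroli, ``Dynamical TAP approach to mean field glassy systems,'' \emph{J. Phys. A}, vol.~32, 1999.

\bibitem{bolthausen} E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, 2014.

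\bibitem{bravi} B.~Bravi, P.~Sollich, and M.~Opper, ``Extended Plefka expansion for stochastic dynamics,'' \emph{J. Phys. A}, vol.~49, 2016.

\bibitem{brydges} D.~C.~Brydges and T.~Kennedy, ``Mayer expansions and the Hamilton--Jacobi equation,'' \emph{J. Stat. Phys.}, vol.~48, 1987.

\bibitem{celentano} M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first order methods,'' in \emph{Conference on Learning Theory}, 2020.

\bibitem{clark} D.~G.~Clark, ``Linear equivalence of nonlinear recurrent neural networks,'' arXiv:2604.23489, 2026.

\bibitem{davidson} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem{elalaoui} A.~El Alaoui and J.~Gaitonde, ``Bounds on the covariance matrix of the Sherrington--Kirkpatrick model,'' \emph{Electron. Commun. Probab.}, vol.~29, 2024.

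\bibitem{good} I.~J.~Good, ``A new formula for cumulants,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~78, 1975.

\bibitem{guionnet} A.~Guionnet, ``Averaged and quenched propagation of chaos for spin glass dynamics,'' \emph{Probab. Theory Related Fields}, vol.~109, 1997.

\bibitem{polchinski} J.~Polchinski, ``Renormalization and effective Lagrangians,'' \emph{Nuclear Phys. B}, vol.~231, 1984.

\bibitem{reeves} G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv preprint, August 2025.

\bibitem{roudi} Y.~Roudi and J.~Hertz, ``Dynamical TAP equations for non-equilibrium Ising spin glasses,'' \emph{J. Stat. Mech.}, 2011.

\bibitem{schroder} D.~Schr\"oder, D.~Dmitriev, H.~Cui, and B.~Loureiro, ``Asymptotics of learning with deep structured (random) features,'' arXiv:2402.13999, 2024.

\bibitem{shen} X.~Shen and Y.~Hu, ``Covariance spectrum in nonlinear recurrent neural networks,'' arXiv preprint, 2025.

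\bibitem{tap} D.~J.~Thouless, P.~W.~Anderson, and R.~G.~Palmer, ``Solution of `Solvable model of a spin glass','' \emph{Philos. Mag.}, vol.~35, 1977.

\bibitem{wakhloo} A.~J.~Wakhloo, ``Solution of a large nonlinear recurrent neural network at fixed connectivity,'' arXiv preprint, 2026.

\end{thebibliography}

\end{document}
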